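\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Policy Optimization for Safe Reinforcement Learning\\ Converges to Second-Order Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning with a nonlinear policy class is a nonconvex problem whose objective and constraint are seen only through samples. Yu, Yang, Kolar and Wang showed that a limit point of their successive convex relaxation algorithm is first-order stationary if the limiting surrogate satisfies Slater's condition. We strengthen this conclusion for analytic problems, at all but finitely many safety thresholds. If the samples carry Gaussian noise of any positive variance and the surrogate curvature is large enough, then almost surely every limit point in the interior of the parameter set is second-order stationary, either for the constrained problem or for the constraint violation. Saddle points may be non-isolated and the safety constraint may be active with multiplier zero, a case excluded by avoidance theorems based on active manifolds. For a range of step sizes we also prove that the whole sequence converges at a polynomial rate. We apply the results to finite constrained Markov decision processes and to constrained linear-quadratic control.
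\end{abstract}

\section{Introduction}

An agent that acts in the physical world has to limit the harm it causes while it collects reward. The constrained Markov decision process (CMDP) \cite{altman} expresses this requirement as a bound on an expected cumulative cost. Once the policy is represented by a nonlinear model, reward and cost become nonconvex functions of its parameter, and both have to be estimated from trajectories.

Yu et al.\ \cite{yu}, building on Liu et al.\ \cite{liu}, treat this problem by averaging convex quadratic models of the two functions and solving one convex program per trajectory. Their main theorem says that a limit point of the iterates is almost surely stationary. It requires a small initial step, either a feasible start or the absence of infeasible stationary points of the cost, and Slater's condition for the limit of the random surrogates. Two questions remain.

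First, is the limit a sensible policy? A stationary point can be a saddle point, or even the worst feasible policy. Noise drives unconstrained gradient methods away from such points, but constraints change the picture. Nouiehed et al.\ \cite{nouiehed} show that projected gradient descent can converge to a strict saddle point from an open set of starting points, with just one linear constraint, and they conjecture that perturbations do not help. In their example the constraint is active and its multiplier is zero. Near such a point, an algorithm that estimates the constraint may switch it on and off forever, so its dynamics have no linearization.

Second, is there a limit at all? When stationary points form continua, a statement about subsequences allows the policy to wander indefinitely.

We answer both questions for analytic problems. The algorithm is that of \cite{yu}, with Gaussian noise added to its samples for the first question.

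\paragraph{Related work.}
For nonconvex expectation constraints, \cite{boob,alacaoglu,cui} bound the number of samples needed to find an approximate first-order point. Fang et al.\ \cite{fang} prove first-order rates and an almost sure result of liminf type under heavy-tailed noise. Bollapragada and Kumar \cite{bollapragada} find approximate second-order points under expectation constraints, using second-order solvers inside an augmented Lagrangian method. Our statement is of a different kind: it is exact, holds with probability one, and concerns all limit points of a first-order method with one sample per step. For CMDPs, \cite{ding,ni} prove global optimality up to an approximation error, under expressiveness assumptions on the policy class that we do not make.

Almost sure avoidance of unstable points goes back to Pemantle \cite{pemantle}. The closest results to ours are those of Davis et al.\ \cite{davis} and Bianchi et al.\ \cite{bianchi} on nonsmooth problems; see also \cite{qiu} for weaker conditions on the noise. The theorems of \cite{davis,bianchi} concern \emph{active} strict saddles, which for a nonlinear program amounts to strict complementarity, and they do not allow a sampled constraint. Convergence of the whole sequence through the \L ojasiewicz inequality is known for unconstrained stochastic gradient methods \cite{tadic}. It is also known \cite{bolte} for the moving balls method \cite{auslender}, the deterministic relative of the algorithm studied here.

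\paragraph{Our contribution.}
We prove three things. First, apart from finitely many thresholds, Slater's condition need not be assumed, and the limit points can be described for every starting point. Second, almost surely no limit point is a saddle, whether or not the safety constraint is strictly complementary. To our knowledge this is the first almost sure avoidance theorem under a sampled constraint. Third, for a range of step sizes that includes those in the experiment of \cite{yu}, the iterates have finite length and converge at a polynomial rate.

The main new idea is in the second result. At all but finitely many thresholds, a zero multiplier forces the Hessian to have a null direction that crosses the constraint. From this direction we build one cone that is invariant and expanding however the constraint switches.

\section{Background}\label{sec:background}

\paragraph{Constrained MDP.}
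Consider a Markov decision process with reward $r$, cost $d$, discount factor $\gamma\in(0,1)$ and policies $\pi_\theta$. The parameter lies in a compact convex set
\[
\Theta=\{\theta\in\RR^n: g_j(\theta)\le 0,\ j=1,\dots,m\}.
\]
Let $J(\theta)=-\EE_{\pi_\theta}\sum_{t\ge0}\gamma^t r(s_t,a_t)$ and $D(\theta)=\EE_{\pi_\theta}\sum_{t\ge0}\gamma^t d(s_t,a_t)$. Given a threshold $D_0$, the policy optimization problem and its feasibility problem are
\begin{align}
&\min_{\theta\in\Theta}\ J(\theta)\quad\text{subject to}\quad g_0(\theta):=D(\theta)-D_0\le0, \tag{P}\label{P}\\
&\min_{\theta\in\Theta}\ D(\theta). \tag{F}\label{F}
\end{align}
We write $f$ for the objective of the problem under discussion, so $f=J$ in \eqref{P} and $f=D$ in \eqref{F}.

\paragraph{Stationary points.}
A feasible point of either problem is \emph{stationary} if there are multipliers $\lambda_j\ge0$ with $\lambda_jg_j=0$ and $\nabla f+\sum_{j=0}^m\lambda_j\nabla g_j=0$ at that point. For \eqref{F} we set $\lambda_0=0$. Let $\Gamma_P$ be the set of stationary points of \eqref{P}, and $\Gamma_F$ the set of stationary points of \eqref{F} at which $D>D_0$. In our setting the multipliers will be unique. To a stationary point we attach
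\[
H=\nabla^2f+\sum_{j=0}^m\lambda_j\nabla^2g_j,\qquad
E=\{v\in\RR^n:\la\nabla g_j,v\ra=0\text{ whenever }\lambda_j>0\}.
\]

\paragraph{Saddle points.}
We call a stationary point \emph{proper} if $\lambda_j>0$ for each active constraint with $j\ge1$. This condition concerns only the boundary of $\Theta$, and every stationary point in the interior of $\Theta$ is proper. The safety constraint is allowed to be \emph{weakly active}, meaning that $D=D_0$ and $\lambda_0=0$.

A proper point of $\Gamma_P\cup\Gamma_F$ is \emph{second-order stationary} if $v^\top Hv\ge0$ for all $v\in E$, and is a \emph{saddle} otherwise. At a proper point the critical cone is $E$ or a half-space of $E$. Hence this is the classical second-order necessary condition on the entire critical cone.

\section{Algorithm}

At iteration $k$ we draw a random seed $\omega_k$, run the policy $\pi_{\theta_k}$, and compute an estimate
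\[
Y(\theta_k,\omega_k)=(J_k^*,\nabla J_k^*,D_k^*,\nabla D_k^*)
\]
of $(J,\nabla J,D,\nabla D)$ at $\theta_k$. We also draw independent vectors $\zeta_k^J,\zeta_k^D\sim N(0,\sigma^2I)$. For a fixed $\tau>0$, the sample surrogates are
\begin{equation}\label{eq:sample}
\begin{aligned}
\tilde J_k(y)&=J_k^*+\la\nabla J_k^*,y-\theta_k\ra+\tau\|y-\theta_k\|^2+\la\zeta_k^J,y\ra,\\
\tilde D_k(y)&=D_k^*+\la\nabla D_k^*,y-\theta_k\ra+\tau\|y-\theta_k\|^2+\la\zeta_k^D,y\ra.
\end{aligned}
\end{equation}
Their conditional means are $J^{\theta_k}$ and $D^{\theta_k}$, where for $f\in\{J,D\}$ we write
\[
f^\theta(y)=f(\theta)+\la\nabla f(\theta),y-\theta\ra+\tau\|y-\theta\|^2 .
\]
Algorithm~\ref{algo} averages the sample surrogates and moves toward the solution of the resulting convex program.

\begin{algorithm}[ht]
\caption{Successive convex relaxation \cite{yu,liu}, with optional perturbation}\label{algo}
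\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_1\in\Theta$, $\tau>0$, $\sigma\ge0$, $\{\eta_k\}$, $\{\rho_k\}$. Set $\overline J^{(0)}=\overline D^{(0)}=0$.
\FOR{$k=1,2,\dots$}
\STATE Form $\tilde J_k$ and $\tilde D_k$ by \eqref{eq:sample}.
\STATE $\overline J^{(k)}=(1-\rho_k)\overline J^{(k-1)}+\rho_k\tilde J_k$ and $\overline D^{(k)}=(1-\rho_k)\overline D^{(k-1)}+\rho_k\tilde D_k$.
\STATE Let $\overline\theta_k$ minimize $\overline J^{(k)}$ over $\{y\in\Theta:\overline D^{(k)}(y)\le D_0\}$. If this set is empty, let $\overline\theta_k$ minimize $\overline D^{(k)}$ over $\Theta$.
\STATE $\theta_{k+1}=(1-\eta_k)\theta_k+\eta_k\overline\theta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\sigma=0$ this is Algorithm~1 of \cite{yu}, with the restriction to $\Theta$ made explicit. For $\sigma>0$ it is the same algorithm, run on realizations to which a centered random linear function has been added. It uses no Hessians and no growing batches.

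\section{Theoretical Result}

We first list the assumptions on the step sizes, the problem and the samples.

\begin{assumption}\label{as:step}
$\eta_k=\eta_1k^{-\alpha}$ and $\rho_k=\rho_1k^{-\beta}$, where $\eta_1,\rho_1\in(0,1]$ and $1/2<\beta<\alpha<1$.
\end{assumption}

\begin{assumption}\label{as:analytic}
The functions $g_1,\dots,g_m$ are convex polynomials, and at each point of $\Theta$ the gradients of the active ones are linearly independent. The functions $J$ and $D$ are real analytic on a neighborhood of $\Theta$.
\end{assumption}

\begin{assumption}\label{as:sample}
The seeds $\omega_k$ are i.i.d.\ and independent of the Gaussian vectors. The estimator $Y$ is measurable, bounded and unbiased, and for some $L$,
\[
\EE\|Y(\theta,\omega)-Y(\theta',\omega)\|\le L\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta .
\]
\end{assumption}

Assumption~\ref{as:step} is the family of step sizes recommended in \cite{yu}. Assumption~\ref{as:analytic} allows $\Theta$ to be a box or a ball. It asks more of $J$ and $D$ than \cite{yu} does, and Section~\ref{sec:app} verifies it in two standard models. Assumption~\ref{as:sample} asks less of the samples than \cite{yu}, where each realization and its gradient are Lipschitz. In particular it allows discrete actions, for which a trajectory depends discontinuously on $\theta$.

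The next definition identifies the thresholds to which our result applies.

\begin{definition}\label{def:regular}
The threshold $D_0$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] At each $\theta\in\Theta$ with $D(\theta)=D_0$, the gradients of the active constraints, including $g_0$, are linearly independent.
\item[(R2)] At each proper point of $\Gamma_P$ where the safety constraint is weakly active, there is $w\in E$ with $\la\nabla D,w\ra\neq0$ and $w^\top Hv=0$ for all $v\in E$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:step}--\ref{as:sample}, all but finitely many thresholds are regular. For a regular threshold and any $\theta_1\in\Theta$, $\tau>0$ and $\sigma\ge0$, Algorithm~\ref{algo} has the following properties.
\begin{itemize}
\item[(i)] Almost surely, either all limit points of $\{\theta_k\}$ lie in $\Gamma_P$, or all lie in $\Gamma_F$. Along any subsequence with limit $\theta^*$, the surrogates converge to $J^{\theta^*}$ and $D^{\theta^*}$ uniformly on $\Theta$.
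\item[(ii)] If $\sigma>0$ and $\nabla^2J\preceq2\tau I$ on $\Theta$, then almost surely no limit point is a saddle. In particular, every limit point in the interior of $\Theta$ is second-order stationary.
\item[(iii)] If $2\alpha+\beta>2$, there is a constant $\nu>0$ such that almost surely $\sum_k\|\theta_{k+1}-\theta_k\|<\infty$ and the limit $\theta_\infty$ satisfies $\|\theta_k-\theta_\infty\|=O(k^{-\nu})$.
\item[(iv)] Almost surely, if some limit point $\theta^*$ is proper and $H$ is positive definite on $E$ there, then $\theta^*$ is a strict local minimizer and $\|\theta_k-\theta^*\|=O(k^{-q})$ for every $q<\beta/2$.
\item[(v)] If $D(\theta_1)\le D_0$, the probability of the second alternative in (i) tends to zero as $\eta_1\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. The constants in the rates may depend on the sample path.

Yu et al.\ \cite[Assumption~3]{yu} suppose that $\Gamma_F$ is empty. In that case, with parameters as in (ii) and (iii), the whole sequence converges almost surely to one stationary point of \eqref{P}, and this point is not a saddle. No bound on the initial step is needed, and Slater's condition for the limiting surrogate follows from (R1). By (ii), the same conclusion holds under the weaker hypothesis that every point of $\Gamma_F$ is a saddle of \eqref{F}. Under the conditions of (ii), it is also enough in (iv) that $H$ be nonsingular on $E$. The exponent in (iv) approaches the Monte Carlo exponent $1/2$ as $\beta\to1$.

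Some thresholds must be excluded. For $J(\theta)=\theta$ and $D(\theta)=\theta^2$ on $[-1,1]$ with $D_0=0$, both $\Gamma_P$ and $\Gamma_F$ are empty. The example of \cite{nouiehed} also sits at an exceptional threshold: its Hessian is nonsingular at the saddle, so (R2) fails. On the other hand, excluding thresholds does not restore strict complementarity. For $J(x,y)=-x^2$ and $D(x,y)=x+y$ on $[-1,1]^2$, the point $(0,D_0)$ is a weakly active saddle for every $D_0\in(-1,1)$. Part (ii) covers such points, and they are the only place where its condition on $\tau$ is used.

Part of the theorem survives without analyticity. If $J$ and $D$ are $C^\infty$, then almost every threshold is regular, (i) and (v) hold, and under the conditions of (ii) convergence to a saddle has probability zero (Appendix~\ref{sec:smooth}).

Our result is asymptotic and, like that of \cite{yu}, does not keep the policies safe during training. It concerns one safety constraint. It makes no second-order claim at a boundary point of $\Theta$ that is not proper.

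\section{Application to Finite CMDPs and the Constrained Linear-Quadratic Regulator}\label{sec:app}

\paragraph{Finite CMDPs.}
Suppose that the state and action spaces are finite and that $\pi_\theta(a|s)$ is positive and analytic in $\theta$. An example is a softmax layer on a network with tanh, sigmoid or softplus activations. Then $J$ and $D$ are rational functions of the action probabilities, without poles, and so they are analytic.

For the samples we use the random horizon of \cite{zhang}. Draw $T$ with $\PP(T\ge t)=\gamma^{t/2}$, run $\pi_\theta$ until time $T$, and set
\[
D^*=\sum_{t=0}^T\gamma^{t/2}d(s_t,a_t),\qquad
\nabla D^*=\sum_{t=0}^T\gamma^{t/2}d(s_t,a_t)\sum_{l=0}^t\nabla\log\pi_\theta(a_l|s_l).
\]
Define $J^*$ and $\nabla J^*$ in the same way from $-r$. These estimates are unbiased. They are bounded because the scores are bounded on $\Theta$.

Let the seed consist of $T$ and the uniform variables that generate states and actions by inversion. Trajectories under $\theta$ and $\theta'$ with the same seed differ with probability at most $C\,\EE[T+1]\,\|\theta-\theta'\|$. When they agree, the estimates differ by at most $C\|\theta-\theta'\|$. Thus Assumption~\ref{as:sample} holds, and Theorem~\ref{thm:main} applies with one trajectory per iteration.

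\paragraph{Constrained LQR.}
Consider the random initial state model of \cite{yu}. The state follows $x_{t+1}=(A-BF)x_t$, and $J(F)$ and $D(F)$ are total quadratic costs with positive definite weights $(Q_1,R_1)$ and $(Q_2,R_2)$. Assume that $x_0$ is bounded, that $\EE x_0x_0^\top\succ0$, and that $\Theta$ is a box or ball of stabilizing gains. The sampled costs are quadratic in $x_0$ and rational in $F$, so Assumptions~\ref{as:analytic} and~\ref{as:sample} hold. Let $D_0$ be regular and \eqref{P} feasible.

We use the following consequence of the gradient formula and the cost difference identity in \cite{fazel}. If an LQR cost $\mathcal C$ with positive definite weights has zero gradient at a stabilizing gain $F^*$, then $\mathcal C(F)-\mathcal C(F^*)\ge c\|F-F^*\|^2$ for some $c>0$ and all stabilizing $F$.

Suppose that a limit point $F^*$ lies in the interior of $\Theta$. It cannot belong to $\Gamma_F$, since it would then minimize $D$ and so be feasible. Hence it is a stationary point of $J+\lambda_0D$, which is itself an LQR cost. By complementary slackness $F^*$ is the best feasible stabilizing gain, and $H\succ0$ there. Part (iv) now gives $\|F_k-F^*\|=O(k^{-q})$ for all $q<\beta/2$, even when $\sigma=0$. For the choice $\alpha=3/4$, $\beta=2/3$ in the experiment of \cite{yu}, this covers every $q<1/3$.

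\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The letters $c,C$ denote positive constants that may change from line to line. States, actions and rewards no longer appear, and we reuse their letters. We rely on three published results.

\begin{itemize}
\item[(T1)] \emph{Sensitivity} \cite{robinson}. Consider a convex program whose objective and inequality constraints are jointly $C^2$ in the variable and a parameter, and whose objective is strongly convex. Suppose that at a reference parameter the active constraint gradients at the solution are linearly independent. Then for nearby parameters the solution and the multipliers exist, are unique, and are Lipschitz in the parameter.

\item[(T2)] \emph{Definable functions} \cite{dries,kurdyka}. Call a function definable if its graph is given by a first-order formula in polynomials and restrictions of analytic functions to compact boxes. A definable $C^1$ function $V$ on an open set has finitely many critical values. For each $\theta^*$ in its domain there is $\vartheta\in(0,1)$ such that $|V-V(\theta^*)|^\vartheta\le C\|\nabla V\|$ near $\theta^*$.

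\item[(T3)] \emph{Freedman's inequality} \cite{freedman}. Consider a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. Its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.
\end{itemize}

\subsection{Regular thresholds}

\begin{lemma}\label{lem:sard}
All but finitely many thresholds are regular. For each threshold, the sets $J(\Gamma_P)$ and $D(\Gamma_F)$ are finite.
\end{lemma}

\begin{proof}
For $\mathcal I\subseteq\{1,\dots,m\}$ and $\theta$ in a small neighborhood of $\Theta$, define
\begin{align*}
\Psi^1_{\mathcal I}(\theta,\mu)&=D(\theta)-\sum_{j\in\mathcal I}\mu_jg_j(\theta),\\
\Psi^2_{\mathcal I}(\theta,\mu,\lambda,x)&=\Psi^1_{\mathcal I}(\theta,\mu)-\Big\la x,\nabla J(\theta)+\sum_{j\in\mathcal I}\lambda_j\nabla g_j(\theta)\Big\ra .
\end{align*}
These functions are definable and do not involve $D_0$. By (T2) they have finitely many critical values in total. We show that a threshold that is not regular is one of them.

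Let $\theta$ be a point where (R1) or (R2) fails, and let $\mathcal I$ consist of the active indices $j\ge1$. If (R1) fails, then $\nabla D=\sum_{\mathcal I}\mu_j\nabla g_j$ for some $\mu$. So $(\theta,\mu)$ is a critical point of $\Psi^1_{\mathcal I}$ with value $D_0$.

If (R2) fails, the projection of $\nabla D$ on $E$ is orthogonal to the kernel of the compression of $H$ to $E$. It therefore lies in the range of that compression. Since $\theta$ is proper, this means that $\nabla D=Hx+\sum_{\mathcal I}\mu_j\nabla g_j$ for some $\mu$ and some $x$ orthogonal to all $\nabla g_j$, $j\in\mathcal I$. Take $\lambda$ to be the multipliers of $\theta$. Then every partial derivative of $\Psi^2_{\mathcal I}$ vanishes, and its value is $D_0$.

Finally, a stationary point with its multipliers is a critical point of $(\theta,\lambda)\mapsto f+\sum_j\lambda_jg_j$, where the sum is over its active set. The critical value is $f(\theta)$, so (T2) gives the second claim.
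\end{proof}

From now on $D_0$ is regular. Then the active gradients are linearly independent at every feasible point of \eqref{P}, and no stationary point of \eqref{F} has $D=D_0$. It follows that $\Gamma_P$ and $\Gamma_F$ are compact, with unique and bounded multipliers.

\subsection{The surrogates}

Let $\cZ$ be the space of pairs of functions of the form $y\mapsto a\|y\|^2+\la b,y\ra+c$, with the Euclidean norm of the coefficients. Put
\[
z_k=(\overline J^{(k)},\overline D^{(k)}),\qquad Z(\theta)=(J^\theta,D^\theta),\qquad e_k=z_k-Z(\theta_k).
\]
For a pair $z$ with positive leading coefficients, let $S(z)$ be the point selected in line 5 of Algorithm~\ref{algo}. Define
\[
u(\theta)=S(Z(\theta))-\theta,\qquad u_k=S(z_k)-\theta_k,\qquad\text{so that}\qquad\theta_{k+1}=\theta_k+\eta_ku_k .
\]
Let $\cF_k$ be generated by the draws of the first $k$ iterations. Note that $\theta_k$ is $\cF_{k-1}$-measurable.

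The pair \eqref{eq:sample} equals $Z(\theta_k)+\xi(\theta_k,\omega_k)+\zeta_k$, where $\zeta_k\in\cZ$ is the Gaussian part. By Assumption~\ref{as:sample}, $\xi$ is bounded and centered, and
\begin{equation}\label{eq:xi}
\EE\|\xi(\theta,\omega)-\xi(\theta',\omega)\|^2\le C\|\theta-\theta'\|.
\end{equation}
The averaging weights $w_{jk}=\rho_j\prod_{i=j+1}^k(1-\rho_i)$ satisfy
\begin{equation}\label{eq:weights}
\sum_{j\le k}w_{jk}\le1,\qquad w_{jk}\le C\rho_k .
\end{equation}
The second bound holds because $w_{j-1,k}/w_{jk}=\rho_{j-1}(1-\rho_j)/\rho_j$ is at most one for all large $j$.

We split $e_k=M_k+\ell_k$ into a noise term and a lag term:
\[
M_k=\sum_{j\le k}w_{jk}\big(\xi(\theta_j,\omega_j)+\zeta_j\big),\qquad
\ell_{k+1}=(1-\rho_{k+1})\big(\ell_k+Z(\theta_k)-Z(\theta_{k+1})\big),
\]
with $\ell_1=-(1-\rho_1)Z(\theta_1)$. In particular,
\begin{equation}\label{eq:lag}
\|\ell_{k+1}\|\le(1-\rho_{k+1})\|\ell_k\|+C\eta_k\|u_k\|.
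\end{equation}

\begin{lemma}\label{lem:track}
Almost surely $e_k\to0$, and for each $q<\beta/2$ we have $\|M_k\|\le k^{-q}$ for all large $k$. For each $r>0$, $\PP(\sup_{k\ge K}\|e_k\|>r)\to0$ as $K\to\infty$, uniformly in $\eta_1\in(0,1]$.
\end{lemma}

\begin{proof}
The summands of $M_k$ are conditionally centered and sub-Gaussian, and $\sum_jw_{jk}^2\le C\rho_k$. Hence $\PP(\|M_k\|>x)\le C\exp(-cx^2/\rho_k)$, with constants independent of $\eta_1$. This is summable for $x=k^{-q}$. In \eqref{eq:lag}, $u_k$ is bounded, $\eta_k\le k^{-\alpha}=o(\rho_{k+1})$, and $\sum_k\rho_k=\infty$. So $\|\ell_k\|$ is bounded by a deterministic null sequence that does not depend on $\eta_1$.
\end{proof}

\begin{lemma}\label{lem:S}
The map $S$ is continuous. Let $\theta^*\in\Gamma_P$ (respectively $\Gamma_F$). For all $z$ near $Z(\theta^*)$, the point $S(z)$ solves the first (respectively second) program in line 5. This solution and its multipliers are Lipschitz in $z$. At $z=Z(\theta^*)$ they equal $\theta^*$ and the multipliers of $\theta^*$.
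\end{lemma}

\begin{proof}
Let $z^l\to z=(z_J,z_D)$, and let $y$ be a limit point of $S(z^l)$. Suppose first that $\min_\Theta z_D<D_0$. Then $z_D(y)\le D_0$, and $z_J(y)\le z_J(y')$ for each $y'\in\Theta$ with $z_D(y')<D_0$. Such $y'$ are dense in the feasible set, so $y=S(z)$. If instead $\min_\Theta z_D\ge D_0$, then $S(z)$ is the unique minimizer of $z_D$ on $\Theta$. Passing to the limit in $z_D^l(S(z^l))\le\max\{D_0,\min_\Theta z_D^l\}$ again gives $y=S(z)$.

For $z=Z(\theta^*)$, the optimality conditions of the relevant program at $y=\theta^*$ are the stationarity conditions of $\theta^*$, so (T1) applies. If $\theta^*\in\Gamma_F$, then $\min_\Theta D^{\theta^*}=D(\theta^*)>D_0$, so the first program is infeasible for nearby $z$.
\end{proof}

\subsection{Limit points: parts (i) and (v)}

Fix a sample path with $e_k\to0$. By Lemma~\ref{lem:S}, $u_k-u(\theta_k)\to0$. The following is a standard Lyapunov argument.

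\begin{lemma}\label{lem:lyap}
Let $\Phi$ be continuous, and let $\Gamma\subseteq\Theta$ be such that $\Phi(\Gamma)$ has empty interior. Suppose that for each limit point $\theta\notin\Gamma$, the function $\Phi$ is $C^1$ near $\theta$ and $\la\nabla\Phi(\theta),u(\theta)\ra<0$. Then $\Phi(\theta_k)$ converges and all limit points lie in $\Gamma$.
\end{lemma}

\begin{proof}
Each limit point outside $\Gamma$ is the center of a ball such that $\Phi(\theta_{k+1})\le\Phi(\theta_k)-c\eta_k$ whenever $k$ is large and $\theta_k$ is in the ball.

If $\Phi(\theta_k)$ does not converge, choose a level $l\notin\Phi(\Gamma)$ strictly between its lower and upper limits. Then $\Phi(\theta_k)\le l<\Phi(\theta_{k+1})$ infinitely often. These $\theta_k$ have a limit point with $\Phi=l$, which lies outside $\Gamma$. This contradicts the decrease.

Now suppose that some limit point is outside $\Gamma$. The iterates visit the concentric ball of half the radius infinitely often. Since $u_k$ is bounded, after each visit they stay in the full ball while $\sum\eta_k$ grows by a fixed amount. So $\Phi$ drops by a fixed amount infinitely often, which contradicts its convergence.
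\end{proof}

Suppose that $\theta\in\Theta\setminus\Gamma_F$ and $D(\theta)>D_0$. Then
$D^\theta(\theta+u(\theta))\le\max\{D_0,\min_\Theta D^\theta\}<D(\theta)$, and hence
\begin{equation}\label{eq:Ddown}
\la\nabla D(\theta),u(\theta)\ra<0 .
\end{equation}
Apply Lemma~\ref{lem:lyap} with $\Phi=\max\{D,D_0\}$ and $\Gamma=\Gamma_F\cup\{\theta\in\Theta:D\le D_0\}$, using Lemma~\ref{lem:sard}. If $\lim\Phi(\theta_k)>D_0$, all limit points lie in $\Gamma_F$. Otherwise they are all feasible.

A feasible $\theta$ is feasible for its own surrogate program, so $\la\nabla J(\theta),u(\theta)\ra\le-\tau\|u(\theta)\|^2$. If $u(\theta)=0$, the optimality conditions of that program show that $\theta\in\Gamma_P$. A second application of Lemma~\ref{lem:lyap}, with $\Phi=J$ and $\Gamma=\Gamma_P$, gives the dichotomy in (i). In both cases $f(\theta_k)$ converges to some $f^*$. The claim about the surrogates follows from $e_k\to0$.

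For (v), choose $\epsilon>0$ such that $D>D_0+2\epsilon$ on $\Gamma_F$. Inequality \eqref{eq:Ddown} holds uniformly on the compact band $\{\theta\in\Theta:\epsilon\le D-D_0\le2\epsilon\}$. So there is $r>0$ such that $\la\nabla D(\theta_k),u_k\ra\le-c$ whenever $\theta_k$ is in the band and $\|e_k\|\le r$.

Given $\delta>0$, Lemma~\ref{lem:track} provides $K$, independent of $\eta_1$, such that $\sup_{k\ge K}\|e_k\|\le r$ with probability at least $1-\delta$. For small $\eta_1$ we have $D(\theta_K)\le D_0+\epsilon$, no step changes $D$ by more than $\epsilon$, and a step from the band with $\|e_k\|\le r$ decreases $D$. On the event above, $D(\theta_k)\le D_0+2\epsilon$ for all $k\ge K$, so no limit point is in $\Gamma_F$. \qed

\subsection{A smooth Lyapunov function: part (iii)}

Let $\Gamma$ be $\Gamma_P$ or $\Gamma_F$, and $f$ the corresponding objective. A nonsmooth penalty function would respond to $e_k$ at first order. We use a smooth value function instead. The idea comes from \cite{bolte} and from the forward-backward envelope \cite{stella}.

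\begin{lemma}\label{lem:V}
On a neighborhood of $\Gamma$ there is a definable function $V$ with Lipschitz gradient such that $V=f$ on $\Gamma$ and
\begin{equation}\label{eq:angle}
\|\nabla V(\theta)\|\le C\|u(\theta)\|,\qquad\la\nabla V(\theta),u(\theta)\ra\le-c\|u(\theta)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K(\theta)$ be $\{y\in\Theta:D^\theta(y)\le D_0\}$ for \eqref{P} and $\Theta$ for \eqref{F}. For $\kappa>0$ define
\[
V(\theta)=\min_{y\in\mathcal K(\theta)}\ f^\theta(y)+\frac\kappa2\|y-\theta\|^2 .
\]
Let $\theta+\hat u$ be the minimizer and $\hat\lambda_0$ the multiplier of the surrogate safety constraint, with $\hat\lambda_0=0$ for \eqref{F}. On $\Gamma$ we have $\hat u=0$, $\hat\lambda_0=\lambda_0$ and $V=f$. By (T1), $\hat u$ and $\hat\lambda_0$ are Lipschitz near $\Gamma$. Since
\begin{equation}\label{eq:dtheta}
\nabla_\theta f^\theta(y)=(\nabla^2f(\theta)-2\tau I)(y-\theta),
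\end{equation}
and likewise for $D$, the envelope theorem gives
\[
\nabla V=(B-\kappa I)\hat u,\qquad B=\nabla^2f-2\tau I+\hat\lambda_0(\nabla^2D-2\tau I).
\]
Thus $\nabla V$ is Lipschitz. On $\Gamma$ the matrix $B$ does not depend on $\kappa$. Take $b>\sup_\Gamma\|B\|$, set $\kappa=\max\{4\tau,b^2/\tau\}$, and shrink the neighborhood so that $\|B\|\le b$ on it.

Write $u=u(\theta)$. Optimality of $\theta+u$ and $\theta+\hat u$ over the same convex set gives
\[
\la\nabla f+2\tau u,\hat u-u\ra\ge0,\qquad\la\nabla f+(2\tau+\kappa)\hat u,u-\hat u\ra\ge0 .
\]
Their sum is $(4\tau+\kappa)\la u,\hat u\ra\ge2\tau\|u\|^2+(2\tau+\kappa)\|\hat u\|^2$. As $\kappa\ge4\tau$, we obtain $\kappa\la u,\hat u\ra\ge\tau\|u\|^2+\frac\kappa2\|\hat u\|^2$. Therefore $\|\hat u\|\le2\|u\|$ and
\[
\la\nabla V,u\ra\le b\|u\|\|\hat u\|-\tau\|u\|^2-\frac\kappa2\|\hat u\|^2\le-\frac\tau2\|u\|^2 . \qedhere
\]
\end{proof}

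Fix a path on which the conclusions of Lemma~\ref{lem:track} hold and the limit points lie in $\Gamma$. Fix $q$ with $(1-\alpha)/2<q<\beta/2$, and set
\[
R_k=\|u(\theta_k)\|+\|\ell_k\|+k^{-q}.
\]
All inequalities in the rest of this subsection hold for large $k$. By Lemma~\ref{lem:S} and compactness, $\|u_k-u(\theta_k)\|\le C(\|\ell_k\|+k^{-q})$, so $\|u_k\|\le CR_k$. From \eqref{eq:angle} and Young's inequality, and from \eqref{eq:lag} and convexity of the square, we get
\begin{align*}
V(\theta_{k+1})&\le V(\theta_k)-c\eta_k\|u(\theta_k)\|^2+C\eta_k(\|\ell_k\|^2+k^{-2q}),\\
\|\ell_{k+1}\|^2&\le(1-\rho_{k+1})\|\ell_k\|^2+C\eta_k^2R_k^2/\rho_{k+1}.
\end{align*}
Since $\eta_k/\rho_{k+1}\to0$, adding them gives
\begin{equation}\label{eq:descent}
V(\theta_{k+1})+\|\ell_{k+1}\|^2\le V(\theta_k)+\|\ell_k\|^2-c\eta_kR_k^2+C_1\eta_kk^{-2q}.
\end{equation}
Define
\[
W_k=V(\theta_k)-f^*+\|\ell_k\|^2+C_1\sum_{j\ge k}\eta_jj^{-2q}.
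\]
The last sum is $O(k^{-(2q+\alpha-1)})$. We have $W_k-W_{k+1}\ge c\eta_kR_k^2$ and $W_k\to0$, so $W_k>0$.

By (T2) and compactness, one exponent $\vartheta_0<1$ works for $V$ at all points of $\Gamma$. Put
\[
\vartheta=\max\Big\{\frac23,\ \vartheta_0,\ \frac q{2q+\alpha-1}\Big\},
\]
which may exceed one. Bounding the three terms of $W_k$ separately and using \eqref{eq:angle}, we find $W_k^\vartheta\le CR_k$. By convexity of $x\mapsto x^{1-2\vartheta}$,
\[
W_{k+1}^{1-2\vartheta}-W_k^{1-2\vartheta}\ge(2\vartheta-1)W_k^{-2\vartheta}(W_k-W_{k+1})\ge c\eta_k .
\]
Hence, with $\nu_0=(1-\alpha)/(2\vartheta-1)$,
\begin{equation}\label{eq:energy}
\sum_{j\ge k}\eta_j\|u_j\|^2\le CW_k=O(k^{-\nu_0}).
\end{equation}
This holds for all step sizes in Assumption~\ref{as:step}.

If $2\alpha+\beta>2$, we can choose $q>1-\alpha$, and then $\vartheta<1$. By concavity,
\[
W_k^{1-\vartheta}-W_{k+1}^{1-\vartheta}\ge(1-\vartheta)W_k^{-\vartheta}(W_k-W_{k+1})\ge c\eta_kR_k\ge c\|\theta_{k+1}-\theta_k\| .
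\]
Summing from $k$ onward proves (iii). We take for $\nu$ the smaller of the values of $(1-\vartheta)\nu_0$ obtained for $\Gamma_P$ and $\Gamma_F$. \qed

\subsection{The switched linearization and an expanding cone}

Fix a proper point $\theta^*\in\Gamma_P\cup\Gamma_F$. All derivatives in this subsection are taken at $\theta^*$. The Hessian of the Lagrangian of the surrogate program is
\[
\Xi=2\tau(1+\lambda_0)I+\sum_{j\ge1}\lambda_j\nabla^2g_j\succ0 .
\]
Let $\la x,y\ra_\Xi=x^\top\Xi y$, and let $\Pi$ be the projection onto $E$ that is orthogonal for this inner product. The operator $G=\Pi\Xi^{-1}H|_E$ is self-adjoint, since $\la Gx,y\ra_\Xi=x^\top Hy$ for $x,y\in E$.

If the safety constraint is weakly active, write $\Pi\Xi^{-1}\nabla D=\varsigma a$ with $\|a\|_\Xi=1$ and $\varsigma>0$. This is possible by (R1). Otherwise set $a=0$. For $p\in[0,1]$ define
\[
A(p)\delta=-\delta+x-p\la a,x\ra_\Xi\,a,\qquad\text{where }x=\Pi(I-\Xi^{-1}H)\delta .
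\]
Then
\begin{equation}\label{eq:blocks}
(I-\Pi)A(p)=-(I-\Pi),\qquad A(p)\delta=-G\delta-p\la a,(I-G)\delta\ra_\Xi\,a\quad\text{for }\delta\in E .
\end{equation}
For $v\in\RR^n$, let $L_v\in\cZ$ be the pair whose component for $f$ is $y\mapsto-\la v,y\ra_\Xi$ and whose other component is zero.

The map $S$ need not be differentiable at $Z(\theta^*)$. The next lemma shows that its increments are nevertheless described by the family $A(p)$.

\begin{lemma}\label{lem:lin}
Let $v\in E$ satisfy $\la a,v\ra_\Xi=0$. There is $C$ such that for every $\epsilon\in(0,1)$ there is $r>0$ with the following property. Suppose that $\|\theta-\theta^*\|$, $\|\theta'-\theta^*\|$, $\|z-Z(\theta)\|$ and $\|z'-Z(\theta')\|$ are at most $2r$, and that
\[
z'-z=Z(\theta')-Z(\theta)+sL_v+e,\qquad s\ge0 .
\]
Then, with $\delta=\theta'-\theta$, some $p\in[0,1]$ satisfies
\[
\big\|S(z')-S(z)-\delta-A(p)\delta-sv\big\|\le\epsilon(\|\delta\|+s)+C\|e\| .
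\]
\end{lemma}

\begin{proof}
Let $\Delta=S(z')-S(z)$, and let $\Delta\lambda_j$ be the differences of the multipliers. By Lemma~\ref{lem:S}, these are $O(\|\delta\|+s+\|e\|)$. Write $\approx$ for equality up to $o(1)(\|\delta\|+s)+O(\|e\|)$ as $r\to0$. For small $r$, constraints that are inactive at $\theta^*$ are inactive in both programs, and those with $\lambda_j>0$ are active in both.

The gradient of the surrogate Lagrangian is a $C^1$ function of $(y,\lambda,z)$, and it vanishes at both solutions. At the reference point its derivative in $y$ is $\Xi$, and its derivative along $z=Z(\theta)$ is $H-\Xi$. Subtracting the two equations and multiplying by $\Xi^{-1}$ gives
\begin{equation}\label{eq:kktdiff}
\Delta\approx(I-\Xi^{-1}H)\delta+sv-\sum_j\Delta\lambda_j\,\Xi^{-1}\nabla g_j .
\end{equation}
By \eqref{eq:dtheta}, $\nabla_\theta D^\theta(y)$ vanishes at $y=\theta=\theta^*$. So the difference $\Delta g_j$ between the values of the $j$th constraint at the two solutions satisfies $\Delta g_j\approx\la\nabla g_j,\Delta\ra$. If $\lambda_j>0$, then $\Delta g_j=0$ and $\Pi\Xi^{-1}\nabla g_j=0$. Hence $\Delta\approx\Pi\Delta$, and projecting \eqref{eq:kktdiff} gives
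\[
\Delta\approx x+sv-\mu a,\qquad x=\Pi(I-\Xi^{-1}H)\delta ,
\]
where $\mu=\varsigma\Delta\lambda_0$ in the weakly active case. If $a=0$, the proof is complete.

Otherwise let $\psi=\Delta g_0/\varsigma$. Then $\psi\approx\la a,\Delta\ra_\Xi\approx\la a,x\ra_\Xi-\mu$. In each of the two programs the multiplier is nonnegative, the constraint value is nonpositive, and their product is zero. This implies $\Delta\lambda_0\,\Delta g_0\ge0$, that is, $\mu\psi\ge0$. So $\mu=p(\mu+\psi)$ for some $p\in[0,1]$, and $\mu\approx p\la a,x\ra_\Xi$.
\end{proof}

We have no control over $p$, which may change at every step. Switching among unstable linear systems can in general produce stability. The next lemma uses (R2) to rule this out.

\begin{lemma}\label{lem:cone}
Suppose that $\theta^*$ is a saddle and $\nabla^2J(\theta^*)\preceq2\tau I$. There are seminorms $P,Q$ on $E$, a vector $v\in E$ and a number $\gamma_0>0$ with the following properties.
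\begin{itemize}
\item[(a)] $\max\{P,Q\}$ is a norm, $\la a,v\ra_\Xi=0$, and $Q(v)<P(v)$.
\item[(b)] For all sufficiently small $\eta>0$, all $p\in[0,1]$ and all $x\in E$ with $Q(x)\le P(x)$, the vector $x^+=x+\eta A(p)x$ satisfies
\[
P(x^+)\ge(1+\gamma_0\eta)P(x),\qquad Q(x^+)\le P(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take a $\Xi$-orthonormal eigenbasis $\{v_i\}$ of $G$, with eigenvalues $h_i$ and $h_1<0$. Let $x_i$ and $a_i$ be the coordinates of $x$ and $a$. If $a=0$, take $P=\max_{h_i<0}|x_i|$, $Q=\max_{h_i\ge0}|x_i|$ and $v=v_1$, where an empty maximum is zero.

Now let $a\ne0$. Then $\lambda_0=0$, so $H-\Xi=\nabla^2J-2\tau I\preceq0$ and every $h_i\le1$. By (R2), $a$ is not orthogonal to $\ker G$. We may therefore label one basis vector $v_0$ so that $h_0=0$ and $a_0\ne0$. Put
\[
b_i=a_i^2(1-h_i)\ge0,\qquad b=\sum_ib_i\ge b_0>0 .
\]
Introduce the linear functionals
\[
\Lambda=-\frac{x_0}{a_0},\qquad
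U_i=\begin{cases}x_i/a_i+\Lambda,&a_i\ne0,\\ x_i,&a_i=0.\end{cases}
\]
They determine $x$, and $U_0=0$. By \eqref{eq:blocks},
\[
x_i^+=(1-\eta h_i)x_i-\eta p\,a_i\sum_jb_j(U_j-\Lambda).
\]
In the new coordinates this reads
\begin{equation}\label{eq:coords}
\Lambda^+=(1-\eta pb)\Lambda+\eta p\sum_{i\ne0}b_iU_i,\qquad
U_i^+=(1-\eta h_i)U_i+\eta h_i\Lambda\,\mathbf 1\{a_i\ne0\}.
\end{equation}
Thus $p$ enters only the update of $\Lambda$, which is an average that puts weight $\eta pb_0$ on zero.

Choose $\phi\in(0,1)$ larger than both $1-b_0/b$ and $a_1^2/(a_0^2+a_1^2)$, and define
\[
P=\max_{h_i<0}|U_i|,\qquad Q=\max\Big\{\frac{|\Lambda|}\phi,\ \max_{h_i\ge0}|U_i|\Big\}.
\]
To prove (b), normalize so that $Q(x)\le P(x)=1$. Then $|\Lambda|\le\phi$ and all $|U_i|\le1$. Let $\eta\le\min\{1,1/b\}$. By \eqref{eq:coords},
\[
|\Lambda^+|\le(1-\eta pb)\phi+\eta p(b-b_0)\le\phi ,
\]
and $|U_i^+|\le1$ whenever $h_i\ge0$. For an index with $h_i<0$ and $|U_i|=1$, we have $|U_i^+|\ge1+\eta|h_i|(1-\phi)$. This proves (b) with $\gamma_0=(1-\phi)\min_{h_i<0}|h_i|$.

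For (a), take $v=v_1-(a_1/a_0)v_0$, which is orthogonal to $a$. If $a_1=0$, then $Q(v)=0$ and $P(v)=1$. Otherwise $\Lambda=a_1/a_0^2$, $U_1=(1+a_0^2/a_1^2)\Lambda$, and every other $U_i$ is $0$ or $\Lambda$. By the choice of $\phi$, $Q(v)=|\Lambda|/\phi<|U_1|\le P(v)$.
\end{proof}

\subsection{Escape from saddles: part (ii)}\label{sec:escape}

We compare two runs of the algorithm and show that they cannot both stay near a saddle. This strategy is due to Jin et al.\ \cite{jin} in the smooth unconstrained case. Let $N(K)$ be the first index $N$ with $\sum_{K\le j<N}\eta_j\ge(\log K)^2$.

\begin{proposition}\label{prop:escape}
Under the conditions of (ii), let $\theta^*$ be a saddle. There are deterministic $r>0$ and $K_0$ such that, for all $K\ge K_0$, the event
\[
\cA_K=\big\{\|\theta_k-\theta^*\|\le2r\text{ and }\|e_k\|\le2r\text{ for all }K\le k\le N(K)\big\}
\]
satisfies $\PP(\cA_K\mid\cF_{K-1})\le2/3$.
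\end{proposition}

\begin{proof}
Take $P,Q,v,\gamma_0$ from Lemma~\ref{lem:cone}. We will choose a small $t\in(0,1)$, then a small $\epsilon\le t$, then $r$ from Lemma~\ref{lem:lin}, and finally $K_0$. The constants $c,C$ do not depend on these choices. All probabilities are conditional on $\cF_{K-1}$, and all estimates are uniform in the conditioning.

\emph{Step 1: the second run.}
Let $K_1$ and $K_2$ be the first indices $k$ at which $\sum_{K\le j<k}\eta_j$ reaches $t$ and $2t$. Put $s=K^{-1/2}$. The second run, marked by primes, starts from the same $(\theta_K,z_{K-1})$ and uses the same seeds. Its Gaussian terms are
\[
\zeta_k'=\zeta_k+sL_v\mathbf 1\{K\le k<K_1\}.
\]
Since $K_1-K=O(K^\alpha)$, the Kullback--Leibler divergence between the laws of the inputs of the two runs is
\[
(K_1-K)\frac{s^2\|\Xi v\|^2}{2\sigma^2}=O(K^{\alpha-1}).
\]
By Pinsker's inequality, the corresponding event $\cA_K'$ for the second run satisfies
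\begin{equation}\label{eq:tv}
|\PP(\cA_K')-\PP(\cA_K)|\to0\qquad\text{as }K\to\infty .
\end{equation}

For $k\ge K$ let $\delta_k=\theta_k'-\theta_k$, $\Delta Z_k=Z(\theta_k')-Z(\theta_k)$, and
\[
X_k=\max\{s,\|\delta_K\|,\dots,\|\delta_k\|\}.
\]
Subtracting the recursions for the surrogates gives
\begin{equation}\label{eq:zdiff}
z_k'-z_k=\Delta Z_k+s_kL_v+\tilde M_k+\tilde\ell_k ,
\end{equation}
where $\tilde\ell_K=0$ and
\begin{gather*}
s_k=s\sum_{j=K}^{\min\{k,K_1-1\}}w_{jk},\qquad
\tilde M_k=\sum_{j=K}^kw_{jk}\big(\xi(\theta_j',\omega_j)-\xi(\theta_j,\omega_j)\big),\\
\tilde\ell_{k+1}=(1-\rho_{k+1})(\tilde\ell_k+\Delta Z_k-\Delta Z_{k+1}).
\end{gather*}
We have $0\le s_k\le s$. For $k<K_1$, $s-s_k=s\prod_{j=K}^k(1-\rho_j)$. For $k\ge K_1$, $s_k\le s\prod_{j=K_1}^k(1-\rho_j)$. Moreover, $\eta_k/\rho_k$ decreases to zero and $\sum_{k\ge l}\rho_k\prod_{j=l}^k(1-\rho_j)\le1$ for every $l$. Therefore, as $K\to\infty$,
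\begin{equation}\label{eq:pulse}
\sum_{K\le k<K_2}\eta_ks_k=(t+o(1))s,\qquad\sup_{k\ge K_2}s_k=o(s).
\end{equation}

\emph{Step 2: the difference of the sampling noises.}
We claim that the event
\[
\cG=\{\|\tilde M_k\|\le\epsilon X_k\text{ for all }k\ge K\}
\]
has probability tending to one. Fix $k\ge K$ and a level $x=2^ls$, where $l\ge0$ is an integer. Insert the predictable factor $\mathbf 1\{\|\delta_j\|\le x\}$ into the $j$th term of $\tilde M_k$. By \eqref{eq:xi} and \eqref{eq:weights}, the resulting martingale has increments at most $C\rho_k$ and total conditional variance at most $Cx\rho_k$. Apply (T3) to each coordinate. The norm of the sum exceeds $\epsilon x/2$ with probability at most
\[
C\exp(-c\epsilon^2x/\rho_k)\le C\exp(-c\epsilon^2k^{\beta-1/2}),
\]
where we used $x\ge k^{-1/2}$. Since $\Theta$ is bounded, one of the first $O(\log K)$ levels satisfies $X_k\le x<2X_k$. At that level all inserted factors equal one. A union bound over these levels and over $k\ge K$ proves the claim, because $\beta>1/2$.

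In Steps 3--5 we work on $\cA_K\cap\cA_K'\cap\cG$ and derive a contradiction for large $K$.

\emph{Step 3: the difference of the iterates.}
We show by induction that for $K\le k<N(K)$ we have $\|\tilde\ell_k\|\le\epsilon X_k$ and
\begin{equation}\label{eq:delta}
\delta_{k+1}=\delta_k+\eta_k\big(A(p_k)\delta_k+s_kv+r_k\big),\qquad p_k\in[0,1],\quad\|r_k\|\le C\epsilon X_k .
\end{equation}
The bound on $\tilde\ell_k$ implies \eqref{eq:delta}, by \eqref{eq:zdiff} and Lemma~\ref{lem:lin}. In turn, \eqref{eq:delta} gives
\begin{equation}\label{eq:incr}
\|\delta_{k+1}-\delta_k\|\le C\eta_kX_k .
\end{equation}
Write $\Delta Z_k=\int_0^1\nabla Z(\theta_k+x\delta_k)\delta_k\,dx$. The derivative $\nabla Z$ is Lipschitz on $\Theta$, and both runs move by $O(\eta_k)$. So \eqref{eq:incr} yields $\|\Delta Z_{k+1}-\Delta Z_k\|\le C\eta_kX_k$. For large $K$ it follows that
\[
\|\tilde\ell_{k+1}\|\le(1-\rho_{k+1})\epsilon X_k+C\eta_kX_k\le\epsilon X_{k+1},
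\]
which completes the induction.

By \eqref{eq:blocks}, $(I-\Pi)\delta_{k+1}=(1-\eta_k)(I-\Pi)\delta_k+\eta_k(I-\Pi)r_k$. Since $\delta_K=0$ and $X_k$ is nondecreasing,
\begin{equation}\label{eq:normal}
\|(I-\Pi)\delta_k\|\le C\epsilon X_k .
\end{equation}

\emph{Step 4: entering the cone.}
For large $K$ we have $\sum_{K\le k<K_2}\eta_k\le3t$. If $t$ is small, induction with \eqref{eq:incr} gives $\|\delta_k\|\le Cts\le s$ and $X_k=s$ for $K\le k\le K_2$. Summing \eqref{eq:delta} and using \eqref{eq:pulse}, we obtain for large $K$
\[
\|\delta_{K_2}-tsv\|\le Ct(t+\epsilon)s\le Ct^2s .
\]
Put $y_k=\Pi\delta_k$. Since $Q(v)<P(v)$, we can now fix $t$ so small that
\begin{equation}\label{eq:enter}
Q(y_{K_2})\le P(y_{K_2}),\qquad P(y_{K_2})\ge cts .
\end{equation}

\emph{Step 5: growth in the cone.}
For $K_2\le k<N(K)$, relations \eqref{eq:pulse}, \eqref{eq:delta} and \eqref{eq:normal} give
\[
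y_{k+1}=y_k+\eta_k\big(A(p_k)y_k+\tilde r_k\big),\qquad\tilde r_k\in E,\quad\|\tilde r_k\|\le C\epsilon X_k .
\]
Suppose that $Q(y_j)\le P(y_j)\le P(y_k)$ for all $K_2\le j\le k$, as is the case for $k=K_2$. By \eqref{eq:normal}, $X_k\le s+CP(y_k)+C\epsilon X_k$. For small $\epsilon$, this and \eqref{eq:enter} imply $X_k\le(C/t)P(y_k)$. Fix $\epsilon$ so small that $P(\tilde r_k)$ and $Q(\tilde r_k)$ are then at most $\frac12\gamma_0P(y_k)$. Lemma~\ref{lem:cone}(b) yields
\[
P(y_{k+1})\ge\big(1+\tfrac12\gamma_0\eta_k\big)P(y_k)\ge Q(y_{k+1}).
\]
So the supposition holds for $k+1$ as well. By induction,
\[
P(y_{N(K)})\ge ctK^{-1/2}\exp\big(\tfrac14\gamma_0(\log K)^2\big).
\]
For large $K$ this contradicts the boundedness of $\Theta$.

Thus $\cA_K\cap\cA_K'\cap\cG$ is empty, and $\PP(\cA_K)+\PP(\cA_K')\le1+\PP(\cG^c)$. With \eqref{eq:tv} and Step 2, this gives $\PP(\cA_K)\le1/2+o(1)$.
\end{proof}

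We can now prove (ii). Fix a saddle $\theta^*$, and let $r$ and $K_0$ be as in Proposition~\ref{prop:escape}. Define
\[
\Omega_l=\Big\{\|e_K\|\le r\text{ and }\max_{K\le k\le N(K)}\|\theta_k-\theta_K\|\le r\text{ for all }K\ge l\Big\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the maximum in this definition is almost surely $O(K^{-\nu_0/2}\log K)$. Hence $\bigcup_l\Omega_l$ has probability one.

Let $K\ge\max\{l,K_0\}$. On the $\cF_{K-1}$-measurable event $\{\|\theta_K-\theta^*\|<r\}$, the event $\Omega_l$ implies $\cA_K$, and so $\PP(\Omega_l\mid\cF_{K-1})\le2/3$. By L\'evy's zero-one law, however, $\PP(\Omega_l\mid\cF_{K-1})\to1$ almost surely on $\Omega_l$. Therefore, almost surely on $\Omega_l$, the open ball of radius $r$ around $\theta^*$ is visited only finitely often. Taking the union over $l$, this ball almost surely contains no limit point.

Every saddle has such a ball, and countably many of these balls cover the set of saddles. This proves (ii). \qed

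\subsection{The local rate: part (iv)}

Fix a path on which (i) and the conclusions of Lemma~\ref{lem:track} hold, and let $\theta^*$ be as in (iv). By (R2), the safety constraint is not weakly active, so $a=0$. The second-order sufficient condition shows that $\theta^*$ is a strict local minimizer.

The set of limit points is connected, because the steps tend to zero. It consists of points that are feasible for the relevant problem and have $f=f^*$. A strict local minimizer is isolated in such a set, so $\theta_k\to\theta^*$.

Lemma~\ref{lem:lin} with $s=0$ and $e=0$ gives $u(\theta)=A(\theta-\theta^*)+o(\|\theta-\theta^*\|)$, where $A=A(0)$. By \eqref{eq:blocks}, $A$ is block triangular with diagonal blocks $-G$ and $-I$, so its eigenvalues are negative. Let $X\succ0$ solve $XA+A^\top X=-I$, and put $\tilde V(\theta)=(\theta-\theta^*)^\top X(\theta-\theta^*)$.

Near $\theta^*$, the quantities $\tilde V(\theta)$, $\|u(\theta)\|^2$ and $\|\theta-\theta^*\|^2$ are comparable, and $\tilde V$ satisfies \eqref{eq:angle}. Hence \eqref{eq:descent} holds for $\tilde V$. For large $k$, the sequence $\tilde W_k=\tilde V(\theta_k)+\|\ell_k\|^2$ therefore satisfies
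\[
\tilde W_{k+1}\le(1-c\eta_k)\tilde W_k+C\eta_kk^{-2q}.
\]
Since $k\eta_k\to\infty$, induction gives $\tilde W_k=O(k^{-2q})$. This proves (iv) and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Smooth problems}\label{sec:smooth}

Suppose that $J$ and $D$ are only $C^\infty$. Using Sard's theorem in place of (T2), Lemma~\ref{lem:sard} holds with null sets in place of finite sets. This is enough for Lemma~\ref{lem:lyap}, and hence for (i) and (v).

Proposition~\ref{prop:escape} does not use analyticity. On the event that $\theta_k$ converges, one of the events $\Omega_l$ occurs almost surely, without appeal to \eqref{eq:energy}. The argument at the end of Appendix~\ref{sec:escape} then shows that the limit is almost surely not a saddle.

\end{document}
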